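# Minimax Learning against Natural Stochastic Adversaries in Robust Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of samples needed to learn a near-optimal policy in a robust Markov decision process. Tight answers are known for only a few uncertainty sets, each through its own argument. We treat the adversary as a natural stochastic policy, that is, as a law specified only through its deviation from an unknown one. We consider every convex uncertainty set that preserves the nominal support and respects data processing. Once the state space is polynomially large, a single one-step modulus determines the minimax sample complexity, up to logarithmic factors and a constant factor in the accuracy. Plug-in planning attains it. Robustness leaves the horizon dependence unchanged exactly when the uncertainty set is Lipschitz in Hellinger distance, up to logarithms. We obtain explicit matching bounds for tilting, bounded likelihood ratios, iterated CVaR, and Cressie–Read and Kullback–Leibler balls.

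## 1 Introduction

A policy trained in one environment is often deployed in a slightly different one. Robust reinforcement learning (RL) guards against this by letting an adversary replace each transition law with any member of an uncertainty set (Iyengar, 2005; Nilim and El Ghaoui, 2005). The same recursion describes nested risk measures (Ruszczyński, 2010), and related sets arise in sensitivity analysis for unmeasured confounding (Kallus and Zhou, 2020). Without an adversary, learning an $\epsilon$-optimal policy at effective horizon $H$ takes about $H^3/\epsilon^2$ samples per state-action pair.

Shi et al. (2023) show that the adversary can lower or raise this number, depending on the uncertainty set. They leave open a tight theory for general families, such as $f$-divergence balls. In this paper we give such a theory for adversaries that stay on the support of the nominal law.

Our starting point is the work of Kallus and Uehara (2020) on off-policy evaluation. They study *natural stochastic policies*, which are specified as deviations from an unknown behavior policy. Estimation error then enters twice, because the target moves with the unknown law. They show that the resulting error can be charged to conditional variances under the *deviated* law. These variances add up to the variance of one bounded return, so no factor of the horizon is lost.

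A robust adversary has the same structure. Its action is the next state, and its behavior policy is the unknown nominal kernel. We therefore define an *inflation modulus*, which measures how well the adversary's one-step error can be charged to its own variance. Our main result is that this accounting is sharp. The modulus bounds the error of plug-in planning from above, and the error of every learner from below. Table 1 gives the resulting rates.

The result has three restrictions. Sets that move mass outside the nominal support, such as total variation and Wasserstein balls, are not covered. Every state-action pair receives the same number of samples. The general lower bound needs at least order $H^3/\epsilon$ states, although most rows of Table 1 need only two.

Section 2 gives definitions and background. Section 3 states the lower bounds and Section 4 the matching upper bound. Section 5 computes the modulus for specific adversaries. Section 6 treats kernels whose nonzero probabilities have a floor, and Section 7 concludes. All proofs are in the supplement.

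**Table 1.** Minimax number of samples per state-action pair, up to logarithms. Here $\xi=Q/P$ is the ratio of the adversary's law to the nominal law. The lower bounds marked † use $S\gtrsim H^3/\epsilon$ states.

| Adversary | Constraint | Sample complexity |
|---|---|---|
| (a) None (known) | $\xi=1$ | $H^3/\epsilon^2$ |
| (b) Tilting | $\max\xi\le\Gamma\min\xi$ | $\Gamma H^3/\epsilon^2$ |
| (c) Bounded ratio† | $1/\Gamma\le\xi\le\Gamma$ | $\Gamma\min\{\Gamma,H\}H^3/\epsilon^2$ |
| (d) Iterated CVaR | $\xi\le1/\tau$ | $(1+\frac{1-\tau}{\tau}H)H^3/\epsilon^2$ |
| (e) Cressie–Read, $k\ge2$ | $P\xi^k\le(1+\chi)^{k-1}$ | $(1+\chi H)H^3/\epsilon^2$ |
| (f) Cressie–Read, $1<k<2$ | radius $\sigma$ | $H^3/\epsilon^2+(H^2/\epsilon)(\sigma H^2/\epsilon)^{1/(k-1)}$ |
| (g) Kullback–Leibler (KL) | radius $\sigma$ | $H^3/\epsilon^2+(H^2/\epsilon)e^{\Theta(\sigma H^2/\epsilon)}$ |
| (h) KL with floor $p_0$† | fixed radius | $(H^4+H^3/p_0)/\epsilon^2$ |

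## 2 Setup and Background

### 2.1 Problem Setup and Definitions

All laws live on finite sets. We write $Px=\sum_yP(y)x(y)$ and $h(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. For Bernoulli laws we write $h(p,p')$. The constants $c,C>0$ are universal unless stated otherwise, and may change between occurrences.

Consider a Markov decision process (MDP) with $S\ge2$ states, $A\ge2$ actions, known rewards $r(s,a)\in[0,1]$, and unknown nominal transition laws $P_{sa}$. The discount is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$. Given uncertainty sets $\mathcal U(P)$, define
$$
\rho_P(x)=\min_{Q\in\mathcal U(P)}Qx,\qquad
\mathcal T^\pi W(s)=\sum_a\pi(a\mid s)\{r(s,a)+\gamma\rho_{P_{sa}}(W)\}.
$$
The robust value $V^\pi$ of a stationary, possibly randomized, policy is the fixed point of the monotone $\gamma$-contraction $\mathcal T^\pi$. The optimal value $V^*$ is the fixed point of $\max_\pi\mathcal T^\pi$, and a deterministic greedy policy attains it. All values lie in $[0,H]$.

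The learner knows the map $\mathcal U$ and receives $N$ independent draws from each $P_{sa}$. The minimax risk and the sample complexity are
$$
R_N=\inf_{\hat\pi}\sup_{P,r}\ \mathbb E\|V^*-V^{\hat\pi}\|_\infty,\qquad
N^*(\epsilon)=\inf\{N\ge1:R_N\le\epsilon\}.
$$
The symbols $\tilde O$ and $\tilde\Theta$ hide powers of the logarithms of $S$, $A$, $H$ and the displayed quantity.

### 2.2 Natural Stochastic Adversaries

**Definition 1 (Natural stochastic adversary).** An adversary assigns to every law $P$ on a finite set a collection $\mathcal U(P)$ of laws on that set, subject to two conditions.

- **(U1)** $\mathcal U(P)$ is closed and convex, contains $P$, and consists of laws $Q\ll P$.
- **(U2)** If $Q\in\mathcal U(P)$ and $K$ is a Markov kernel between finite sets, then $QK\in\mathcal U(PK)$.

Its *envelope* is $G(p)=\max\{Q(1):Q\in\mathcal U(\mathrm{Ber}(p))\}$.

The envelope is the largest probability that the adversary can give to an event of nominal probability $p$. It satisfies $G(0)=0$ and $G(p)\ge p$. We use three families of examples.

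**Definition 2 (Tilting adversary).** For $\Gamma\ge1$, let $\mathcal U(P)=\{uP/Pu:1\le u\le\Gamma\}$.

These are the tilting policies of Kallus and Uehara (2020), with the adversary choosing $u$. The constraint bounds odds ratios, as in Rosenbaum (2002). It says that $\max\xi\le\Gamma\min\xi$ on the support of $P$, which gives (U1). Applying a kernel replaces $\xi$ by averages of its values, which gives (U2).

**Definition 3 (Divergence adversary).** Let $f:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous with $f(1)=0$. For $\sigma>0$, let $\mathcal U(P)$ consist of the laws $\xi P$ with $Pf(\xi)\le\sigma$.

Here (U2) is Jensen's inequality. The Cressie–Read family is
$$
f_k(u)=\frac{u^k-1-k(u-1)}{k(k-1)}\quad(k>1),\qquad f_1(u)=u\log u-u+1.
$$
The case $k=1$ is KL, and $k=2$ is the $\chi^2$ ball of radius $2\sigma$. Iterated conditional value at risk (CVaR) at level $\tau\in(0,1)$ takes $f=0$ on $[0,1/\tau]$ and $f=\infty$ elsewhere.

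**Definition 4 (Distortion adversary).** Let $G:[0,1]\to[0,1]$ be continuous, concave and nondecreasing, with $G(0)=0$ and $G(1)=1$. Let $\mathcal U(P)=\{Q:Q(E)\le G(P(E))\text{ for all }E\}$.

Its envelope is $G$. Condition (U2) follows from $QK(E)=\int_0^1Q\{K(\cdot,E)>u\}\,du$ and concavity.

### 2.3 Sample Complexity of Robust Reinforcement Learning

Without an adversary, the rate $H^3/\epsilon^2$ is due to Azar et al. (2013), Agarwal et al. (2020) and Li et al. (2020), among others. Zurek and Chen (2026) determine the logarithmic factor as well.

Yang et al. (2022) and Panaganti and Kalathil (2022) give robust bounds for total variation, $\chi^2$ and KL balls. The KL bounds involve either the smallest nonzero transition probability $p_0$ or an exponential factor. Shi et al. (2023) settle total variation, and Clavier et al. (2024) treat other norm balls.

For a $\chi^2$ ball of radius $\chi$, the conference paper of Shi et al. (2023) proves the upper bound $(1+\chi)H^4/\epsilon^2$, which is tight at constant radius. For KL at a fixed radius, the analysis of Shi and Chi (2024) gives $H^4/(p_0\epsilon^2)$. For iterated CVaR, Deng et al. (2025) prove the upper bound $H^4/(\tau^2\epsilon^2)$, improved to $H^3/\epsilon^2$ when $\tau\ge\gamma$. They also prove a lower bound of the order in row (d).

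Our comparisons for individual sets refer to these papers, and later work may have sharpened some of their bounds. We know of no earlier characterization for general adversaries.

## 3 Lower Bounds

Hellinger moduli are a classical way to describe the difficulty of estimating a functional (Donoho and Liu, 1991). For sequential problems, the modulus must also say how one-step errors accumulate.

**Definition 5 (Inflation modulus).** Let
$$
\vartheta(P,P')=\sup_{Q\in\mathcal U(P),\ \|x\|_\infty\le1}\frac{\rho_{P'}(x)-Qx}{H^{-1}+Qx^2},\qquad
\theta(\delta)=\sup_{h(P,P')\le\delta}\vartheta(P,P'),
$$
where the last supremum ranges over pairs of laws on all finite sets.

The numerator is what the adversary loses when the nominal law changes from $P$ to $P'$. The denominator allows a constant error at each of $H$ steps, plus an error proportional to a second moment under the adversary's law. No MDP appears in the definition.

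### 3.1 General Adversaries

**Theorem 1.** *Let $0<t\le1$ and $S\ge CH^2/t$. For every adversary, if $\theta(1/(400\sqrt N))>t$, then $R_N\ge Ht/10^4$.*

The proof turns a pair $(P,P')$ into a controlled random walk. Small variance under the adversary lets the walk run for a long time, and the learner errs at a constant fraction of its steps.

**Remark 1 (Bernoulli pairs).** For every adversary,
$$
\vartheta(\mathrm{Ber}(p),\mathrm{Ber}(p'))\ge\frac12\cdot\frac{H\{G(p)-G(p')\}}{\sqrt{1+HG(p)(1-G(p))}}. \tag{1}
$$
We write $\theta_2(\delta)$ for the supremum of the last fraction over $h(p,p')\le\delta$, so that $\theta\ge\theta_2/2$.

### 3.2 Two States

Near the ends of the envelope, a self-loop can replace the walk.

**Theorem 2.** *Suppose that $h(p,p')\le1/(4\sqrt N)$, that $D=G(p)-G(p')>0$, and that either $G(p')\le1/H$ or $G(p')\ge1-1/H$. Then $R_N\ge cH\min\{1,HD\}$ for all $S,A\ge2$. In particular, every adversary satisfies*
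$$
R_N\ge c\min\{H,\sqrt{H^3/N}\}.
$$

**Remark 2 (Comparison to total variation).** Total variation balls can make learning easier than in the nominal problem (Shi et al., 2023). By Theorem 2, an adversary satisfying Definition 1 never improves on the rate $H^3/\epsilon^2$.

## 4 Minimax Optimal Learning

We analyze the usual model-based learner.

> **Algorithm 1 (Plug-in planning).**
> 1. Let $\hat P_{sa}$ be the empirical law of the $N$ draws at $(s,a)$.
> 2. Solve $\hat V^*(s)=\max_a\{r(s,a)+\gamma\rho_{\hat P_{sa}}(\hat V^*)\}$.
> 3. Return a deterministic policy $\hat\pi$ attaining the maximum.

**Theorem 3 (Upper bound).** *Let $\zeta\in(0,1]$ and $\iota=\log(4S^2AHN/\zeta)$. For every adversary, every MDP and every $N$, with probability at least $1-\zeta$,*
$$
\|V^*-V^{\hat\pi}\|_\infty\le8H\,\theta(2\iota/\sqrt N).
$$
*Taking $\zeta=1/N$ gives $R_N\le10H\,\theta(2\iota/\sqrt N)$.*

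When $N\ll S$, the law $\hat P_{sa}$ can be far from $P_{sa}$ in Hellinger distance. The proof gets around this by shifting the rank of the natural draw slightly upward, in the manner of a modified treatment policy. Shifting either law gives one that is Hellinger-close to it and stochastically dominates the other.

**Remark 3 (Earlier techniques).** Bounding a monotone functional by shifting a distribution function goes back to Anderson (1969). Summing conditional variances is central to Azar et al. (2013), as it is to Kallus and Uehara (2020). We implement it with a quadratic transformation of the value. To separate $\hat V^*$ from the samples at one state, we use the absorbing-state device of Agarwal et al. (2020).

Define $\mathsf N(t)=\inf\{n\ge1:\theta(n^{-1/2})\le t\}$, which may be infinite. The two bounds combine into our main result.

**Theorem 4 (Minimax sample complexity).** *Let $\epsilon\le cH$ and $S\ge CH^3/\epsilon$. For every adversary,*
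$$
c\,\mathsf N(C\epsilon/H)\ \le\ N^*(\epsilon)\ \le\ C\,\mathsf N(c\epsilon/H)\log^2\{SAH\,\mathsf N(c\epsilon/H)\}.
$$
*The upper bound holds for all $S$ and is attained by Algorithm 1.*

We can now say which adversaries cost no extra power of the horizon. Let
$$
d(\delta)=\sup_{h(P,P')\le\delta}\ \sup_{Q\in\mathcal U(P)}\ \min_{Q'\in\mathcal U(P')}h(Q,Q').
$$

**Theorem 5 (No horizon inflation).** *For a fixed adversary, the following are equivalent.*

1. *There is $K$ such that $R_N\le K\sqrt{H^3/N}\log^K(SAHN)$ for all $S,A,H,N$.*
2. *There is $K'$ such that $d(\delta)\le K'\delta\log^{K'}(e+1/\delta)$ for all $\delta>0$.*

## 5 Application to Specific Adversaries

Throughout this section, $\epsilon\le cH$.

### 5.1 Tilting Adversaries

**Theorem 6.** *The tilting adversary has $d(\delta)\le\sqrt\Gamma\,\delta$ and $N^*(\epsilon)=\tilde\Theta(\Gamma H^3/\epsilon^2)$.*

**Remark 4 (Comparison to Kallus and Uehara, 2020).** Their Theorem 2 shows that evaluating a given tilt has the same asymptotic horizon dependence as evaluating a known policy. Theorem 6 is a finite-sample counterpart for control against the worst tilt. Theorem 5 identifies the property of tilting that is responsible.

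### 5.2 Divergence Adversaries

**Theorem 7.** *The following hold for all $S,A\ge2$ and all radii.*

1. *For $f_k$ with $k\ge2$, put $\chi=\{1+k(k-1)\sigma\}^{1/(k-1)}-1$. For CVaR, put $\chi=(1-\tau)/\tau$. In both cases,*
$$N^*(\epsilon)=\tilde\Theta\big((1+\chi H)H^3/\epsilon^2\big).$$
2. *For $f_k$ with $1<k<2$, with constants depending on $k$,*
$$N^*(\epsilon)=\tilde\Theta\Big(\frac{H^3}{\epsilon^2}+\frac{H^2}\epsilon\Big(\frac{\sigma H^2}\epsilon\Big)^{1/(k-1)}\Big).$$
3. *For KL,*
$$c\Big(\frac{H^3}{\epsilon^2}+\frac{H^2}\epsilon e^{c\sigma H^2/\epsilon}\Big)\le N^*(\epsilon)\le\tilde O\Big(\frac{H^3}{\epsilon^2}+\frac{H^2}\epsilon e^{C\sigma H^2/\epsilon}\Big).$$

Part 1 shows that the lower bound of Deng et al. (2025) is the correct rate at every $\tau$. In parts 2 and 3, the second term comes from a bad transition that is too rare to observe but that the adversary can amplify. Duchi and Namkoong (2021) found the corresponding slow rates for one-step Cressie–Read problems.

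### 5.3 Distortion Adversaries

For distortion adversaries, Bernoulli pairs determine the modulus.

**Theorem 8.** *Every distortion adversary satisfies*
$$
\theta_2(\delta)/2\le\theta(\delta)\le\sqrt{5\log(1+H)}\ \theta_2(\delta).
$$
*In particular, for the constraint $1/\Gamma\le\xi\le\Gamma$ and $S\ge CH^3/\epsilon$,*
$$
N^*(\epsilon)=\tilde\Theta\big(\Gamma\min\{\Gamma,H\}H^3/\epsilon^2\big).
$$

**Remark 5 (One-sided and two-sided ratios).** Fix $\Gamma>1$. The constraint $\xi\le\Gamma$ costs a full factor of $H$, by Theorem 7. Adding $\xi\ge1/\Gamma$ removes that factor. In the first case the adversary can delete outcomes, so its variance can vanish while the estimation error does not.

## 6 Extension to Kernels with a Probability Floor

Theorem 7 shows that KL balls of fixed radius are exponentially hard in the worst case. The usual remedy is to assume that every nonzero transition probability is at least $p_0$. Let $N^*_{p_0}(\epsilon)$ be the sample complexity over such MDPs.

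**Theorem 9.** *Fix a KL radius $\sigma>0$, and let constants depend on $\sigma$. If $p_0\le c$, $\epsilon\le cH/\log^2(1/p_0)$ and $S\ge CH^3/\epsilon$, then*
$$
N^*_{p_0}(\epsilon)=\tilde\Theta\Big(\frac{H^4}{\epsilon^2}+\frac{H^3}{p_0\epsilon^2}\Big).
$$
*Algorithm 1 attains the upper bound for all $S$.*

**Comparison with Shi and Chi (2024).** Relative to the nominal rate, their bound pays a factor $H/p_0$. The correct factor is $H+1/p_0$. The term $H$ comes from deleting good outcomes, and the term $1/p_0$ from amplifying rare bad ones.

## 7 Conclusions

We reduced the sample complexity of robust RL against support-preserving adversaries to a one-step modulus, and showed that plug-in planning is minimax optimal up to logarithms and a constant factor in the accuracy. The reduction follows from treating the adversary as a natural stochastic policy. It remains open to find a comparable characterization for sets that enlarge the support, for $s$-rectangular sets, and for general adversaries on very small state spaces.

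---

# SUPPLEMENTARY MATERIAL

## A Proofs

### A.1 Warm-up

The distance $h$ contracts under Markov kernels and dominates total variation, and $h^2$ is subadditive over products. Writing $P'-P=2\sqrt P(\sqrt{P'}-\sqrt P)+(\sqrt{P'}-\sqrt P)^2$ gives
$$
|P'x-Px|\le2h(P,P')\sqrt{Px^2}+h(P,P')^2\|x\|_\infty. \tag{2}
$$
Put $\alpha(p)=\arcsin\sqrt p$. For Bernoulli laws,
$$
h(p,p')=2\sin\frac{|\alpha(p)-\alpha(p')|}2\le\frac{|p-p'|}{\sqrt{p(1-p)}},\qquad h(p,0)^2\le2p. \tag{3}
$$
We also use
$$
2\sqrt{Qx^2}\le\sqrt H\,(H^{-1}+Qx^2). \tag{4}
$$
The functional $\rho_P$ is monotone, positively homogeneous and commutes with adding constants. Hence it is 1-Lipschitz in the supremum norm. If $\mathcal T^\pi W\ge W-b$ for a constant $b$, then iterating gives $V^\pi\ge W-Hb$.

**Lemma 1.** *If the law of $x$ under $P$ is stochastically smaller than that of $x'$ under $P'$, then $\rho_P(x)\le\rho_{P'}(x')$. In particular, $\rho_P(x)$ depends only on the law of $x$.*

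*Proof.* A monotone coupling gives a kernel $K$ with $P'K=P$ and $Kx\le x'$ on the support of $P'$. For $Q'\in\mathcal U(P')$, condition (U2) gives $Q'K\in\mathcal U(P)$. Since $Q'\ll P'$, we have $Q'Kx\le Q'x'$. ∎

**Lemma 2.** *Suppose $\vartheta(P,P')>t$ with $0<t\le1$. Then there are $Q\in\mathcal U(P)$ and $y$ with $\|y\|_\infty\le1$ such that*
$$
Q'y-Qy\ge\frac t3\Big(\frac2H+Qy^2+Q'y^2\Big)\quad\text{for all }Q'\in\mathcal U(P').
$$

*Proof.* Choose $Q$ and $x$ with $Q'x-Qx\ge t(H^{-1}+Qx^2)$ for all such $Q'$. Put $y=\frac23(x+tx^2/2)$. Then $|y|\le|x|$, and
$$
Q'y-Qy\ge\tfrac23\big(t/H+\tfrac t2Qx^2+\tfrac t2Q'x^2\big).\qquad∎
$$

*Proof of Remark 1.* Let $q=G(p)$, $Q=\mathrm{Ber}(q)$, $b=\{1+Hq(1-q)\}^{-1/2}$ and $x=b(q-\mathbf 1_{\{1\}})$. Then $Qx=0$, $Qx^2\le1/H$ and $\rho_{\mathrm{Ber}(p')}(x)=b\{q-G(p')\}$. This proves (1) when its right side is positive. Otherwise use $\vartheta\ge0$. ∎

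Finally, take $P=Q=\mathrm{Ber}(\delta^2/2)$, $P'=\mathrm{Ber}(0)$ and $x=-\mathbf 1_{\{1\}}$ in Definition 5. This gives
$$
\theta(\delta)\ge\delta^2/2\qquad(0<\delta\le1). \tag{5}
$$

### A.2 Proofs for Section 3

*Proof of Theorem 1.*

**Part 1: The increments.** Choose $P,P'$ with $h(P,P')\le1/(400\sqrt N)$ and $\vartheta(P,P')>t$. Take $Q,y$ from Lemma 2, and round $y$ toward zero to a multiple of $g=t/(6H)$. Rounding changes $Q'y-Qy$ by at most $t/(3H)$ and does not increase $y^2$.

Let $Q'$ attain $\rho_{P'}(y)$ for the rounded $y$. Define
$$
m=Q'y,\quad z=y-m,\quad B=H^{-1}+Qy^2+Q'y^2,\quad L=\lceil1/B\rceil .
$$
Then $|z|\le2$, $\rho_{P'}(z)=Q'z=0$, and $\Delta:=-Qz\ge tB/3$. The variance of $z$ is at most $B$ under both $Q$ and $Q'$. Since $1/H\le B\le5/2$, we have $1\le LB\le7/2$ and $L\le H+1$. Hence $\gamma^L\ge1/8$.

**Part 2: The MDPs.** The states are the pairs $(j,w)$ with $0\le j\le L$ and $w\in(g\mathbb Z-jm)\cap[-22,22]$. There are at most $CH^2/t$ of them. Any remaining states are absorbing and unreachable. Put $\psi(w)=1/2+w/44$.

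Call $(j,w)$ a *decision state* if $j<L$ and $|w|\le20$. Every other pair is absorbing, with reward $\gamma^{L-j}\psi(w)\in[0,1]$.

A decision state $s=(j,w)$ has reward zero and a hidden *right action* $b_s\in\{1,2\}$. The right action draws $Y\sim P'$ and moves to $(j+1,w+z(Y))$. All other actions do the same with $Y\sim P$. We draw the $b_s$ independently and uniformly.

Since $\rho_P(z)\le-\Delta<0=\rho_{P'}(z)$, Lemma 1 and backward induction give
$$
V^*(j,w)=H\gamma^{L-j}\psi(w).
$$

Run the learned policy from $(0,0)$. Let the adversary use $Q'$ after a right action and $Q$ after a wrong one, which (U2) permits. Let $Z$ be the number of wrong actions before absorption. The final position has mean $-\Delta\,\mathbb EZ$. The robust value is at most the value against this adversary, so
$$
\mathbb E[V^*(0,0)-V^{\hat\pi}(0,0)]\ge\frac{H\gamma^L}{44}\Delta\,\mathbb EZ\ge\frac H{352}\Delta\,\mathbb EZ. \tag{6}
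$$
Expectations here include the hidden actions, the data and the walk. It suffices to show that $\Delta\,\mathbb EZ\ge t/24$, so we may assume $\Delta\,\mathbb EZ\le1$.

**Part 3: The walk usually lasts $L$ steps.** The position plus $\Delta$ times the number of wrong actions so far is a martingale. Its final second moment is at most $LB\le7/2$. Early absorption requires either that this martingale exceed $10$ in absolute value or that $\Delta Z>10$. By Doob's and Markov's inequalities, this has probability at most $0.035+0.1<1/4$.

**Part 4: The learner is often wrong.** The two possible laws of the data at a decision state are within total variation $\sqrt{2N}\,h(P,P')<\eta:=1/256$. We can therefore generate the data as follows. Independently of the hidden actions, mark each decision state as *revealed* with probability $\eta$, independently across states. At an unrevealed state, draw the data from a law that does not depend on $b_s$. At a revealed state, draw them from the residual law.

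Given the marks, the data and the learner's randomness, the hidden actions at unrevealed states remain independent and uniform. The walk visits each decision state at most once. At an unrevealed state, the action is thus wrong with conditional probability at least $1/2$. If $U$ counts the unrevealed decision states visited, then $\mathbb EZ\ge\mathbb EU/2$.

The learner might steer the walk toward revealed states. To control this, draw in advance one increment from $Q$ and one from $Q'$ for each time step, independently of everything else. Given these increments, at most $2^L$ paths are possible. A fixed path contains at least $L/2$ revealed states with probability at most $2^L\eta^{L/2}$. The probability that some possible path does so is therefore at most $(4\sqrt\eta)^L\le1/4$.

**Final part.** By Parts 3 and 4, $U\ge L/2$ with probability at least $1/2$. Hence $\mathbb EZ\ge L/8$ and $\Delta\,\mathbb EZ\ge tBL/24\ge t/24$. By (6), the average risk is at least $Ht/8448$. ∎

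*Proof of Theorem 2.* Use a state $s_0$ and an absorbing state $s_1$. At $s_0$, one of the first two actions is right and produces a *bad* transition with probability $p'$. All other actions produce it with probability $p$.

The two data laws are within total variation $\sqrt{2N}\,h(p,p')\le1/2$. So the mass $\omega$ that $\hat\pi$ gives to wrong actions has mean at least $1/4$ under one of the two hypotheses. Put $\bar G=G(p')+\omega D$.

Suppose $G(p')\le1/H$. Give reward 1 at $s_0$ and 0 at $s_1$, and let the bad transition be the move to $s_1$. Then $V^{\hat\pi}(s_0)=(H^{-1}+\gamma\bar G)^{-1}$. With $a=H^{-1}+\gamma G(p')\le2/H$, the loss is
$$
\frac{\gamma\omega D}{a(a+\gamma\omega D)}\ge\frac{\omega H}2\cdot\frac{HD}{4+HD}.
$$

Suppose $G(p')\ge1-1/H$. Exchange the rewards, and let the bad transition be staying at $s_0$. Then $V^{\hat\pi}(s_0)=H-(1-\gamma\bar G)^{-1}$. Since $1-\gamma\bar G\le1-\gamma G(p')\le2/H$, the loss is at least $\omega H^2D/8$. This proves the first claim.

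For the second claim, let $\delta=1/(4\sqrt N)$ and $p_i=\sin^2(i\delta)$. Let $I$ be the first index with $G(p_I)\ge1/H$. Since $G(p)\ge p$, we have $I\le1+2/(\delta\sqrt H)$ and $I\delta\le\pi/2$. Some $i<I$ satisfies $G(p_{i+1})-G(p_i)\ge1/(HI)$. Also $G(p_i)<1/H$, and $h(p_i,p_{i+1})\le\delta$ by (3). The first claim gives $R_N\ge cH/I$. ∎

### A.3 Proofs for Section 4

Say that $P_1$ and $P_2$ are *$\beta$-close on $W$* if $|\alpha(P_1(W\le u))-\alpha(P_2(W\le u))|\le\beta$ for every $u$.

**Lemma 3.** *Let $P_1,P_2$ be $\beta$-close on $W$, with $0<\beta\le1/2$. There is a law $P_1^+$ on the union of their supports such that $W$ is stochastically larger under $P_1^+$ than under $P_2$, and*
$$
h(P_1,P_1^+)^2\le4\beta^2\log(2/\beta).
$$

*Proof.* List the points of the union in increasing order of $W$, with cumulative $P_1$-probabilities $F_j$. Map an angle $a\in[0,\pi/2)$ to the first point with $\sin^2a<F_j$, and map $\pi/2$ to the last point. If $a$ has density $\sin2a$, its image has law $P_1$.

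Let $P_1^+$ be the law of the image of $\min\{a+\beta,\pi/2\}$. For $u$ below the largest value of $W$ on the union,
$$
P_1^+(W\le u)=\sin^2\big[\{\alpha(P_1(W\le u))-\beta\}_+\big]\le P_2(W\le u).
$$
This is the required stochastic order.

The shifted angle has density $\sin(2a-2\beta)$ on $(\beta,\pi/2)$ and an atom of mass $\sin^2\beta$ at $\pi/2$. Use data processing and $(\sqrt u-\sqrt v)^2\le(u-v)^2/(u+v)$ to get
$$
h(P_1,P_1^+)^2\le2\sin^2\beta+\frac{2\sin^2\beta}{\cos\beta}\int_\beta^{\pi/2}\frac{da}{\sin(2a-\beta)}.
$$
The integral equals $\log\cot(\beta/2)\le\log(2/\beta)$. The claim follows because $\beta\le1/2$. ∎

*Proof of Theorem 3.* Write $\beta=\sqrt{\iota/N}$ and $\bar\theta=\theta(2\iota/\sqrt N)$. The result is trivial if $\bar\theta>1/4$. Otherwise define
$$
\phi(w)=w+\bar\theta(H-w)^2/H.
$$
On $[0,H]$, this function is convex, nondecreasing and 1-Lipschitz, and $w\le\phi(w)\le w+\bar\theta H$.

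**Part 1: A one-step inequality.** Let $W$ take values in $[0,H]$, and let $P_1,P_2$ be $\beta$-close on $W$. We claim that
$$
\rho_{P_1}(\phi(W))\ge\phi(\rho_{P_2}(W))-\bar\theta. \tag{7}
$$
If $\beta\le1/2$, take $P_1^+$ from Lemma 3. It satisfies $h(P_1,P_1^+)\le2\iota/\sqrt N$. If $\beta>1/2$, then $2\iota/\sqrt N>\sqrt2$, and $P_1^+=P_2$ satisfies the same bound.

Fix $Q\in\mathcal U(P_1)$, and put $v=QW$ and $m=\rho_{P_2}(W)$. Apply Lemma 1 and Definition 5 to $x=(W-v)/H$. This gives
$$
m-v\le\rho_{P_1^+}(W)-v\le\bar\theta+\bar\theta\operatorname{var}_Q(W)/H.
$$
The quadratic part of $\phi$ cancels the variance term:
$$
Q\phi(W)=\phi(v)+\frac{\bar\theta\operatorname{var}_Q(W)}H\ge\phi(m)-(m-v)_++\frac{\bar\theta\operatorname{var}_Q(W)}H\ge\phi(m)-\bar\theta.
$$
Minimizing over $Q$ proves (7). Also, for $r\in[0,1]$ and $m\in[0,H]$, convexity gives
$$
\phi(r+\gamma m)\le(1-\gamma)\phi(Hr)+\gamma\phi(m)\le r+\bar\theta+\gamma\phi(m). \tag{8}
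$$

**Part 2: Concentration.** For a binomial proportion $\hat p$, Chernoff's bound gives $\mathbb P\{\mathrm{kl}(\hat p,p)>\beta^2\}\le2e^{-\iota}$. By Jensen's inequality,
$$
\mathrm{kl}(\hat p,p)\ge-2\log\cos\{\alpha(\hat p)-\alpha(p)\}\ge\{\alpha(\hat p)-\alpha(p)\}^2.
$$
So for a fixed $W$, the laws $P_{sa}$ and $\hat P_{sa}$ are $\beta$-close on $W$ except with probability $2Se^{-\iota}$.

For $v\in[0,H]$, let $\hat V^{s,v}$ solve the empirical optimality equation at all states other than $s$, with its value at $s$ fixed to $v$. This function lies in $[0,H]$ and is independent of the samples at $s$. By contraction, it is 1-Lipschitz in $v$. It equals $\hat V^*$ when $v=\hat V^*(s)$.

At every $(s,a)$, require closeness on $V^*$, and on $\hat V^{s,v}$ for every multiple $v$ of $1/N$ in $[0,H]$. The total failure probability is at most $2S^2A(HN+2)e^{-\iota}\le\zeta$. We work on the complementary event.

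**Part 3: Comparing values.** Let $\pi^*$ be a deterministic optimal policy, and let $\hat{\mathcal T}^\pi$ be the empirical Bellman operator. Apply (7) with $W=V^*$, $P_1=\hat P_{s\pi^*(s)}$ and $P_2=P_{s\pi^*(s)}$. Together with (8), this gives
$$
\hat{\mathcal T}^{\pi^*}\phi(V^*)\ge\phi(V^*)-2\bar\theta .
$$
Hence $\hat V^*\ge V^*-2H\bar\theta$.

Next apply (7) with $P_1=P_{s\hat\pi(s)}$, $P_2=\hat P_{s\hat\pi(s)}$ and $W=\hat V^{s,v}$, where $v$ is a grid point within $1/N$ of $\hat V^*(s)$. Both sides of (7) are 1-Lipschitz in $W$, so it holds for $\hat V^*$ with an additional error $2/N$. By (8),
$$
\mathcal T^{\hat\pi}\phi(\hat V^*)\ge\phi(\hat V^*)-2\bar\theta-2/N .
$$
Hence $V^{\hat\pi}\ge\hat V^*-2H\bar\theta-2H/N$. Adding the two comparisons yields
$$
\|V^*-V^{\hat\pi}\|_\infty\le4H\bar\theta+2H/N. \tag{9}
$$
By (5), $1/N\le2\bar\theta$, which proves the first claim. With $\zeta=1/N$, the failure event adds at most $H/N\le2H\bar\theta$ to the expectation. ∎

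*Proof of Theorem 4.* Put $t=2\cdot10^4\epsilon/H\le1$. If $400^2N<\mathsf N(t)$, Theorem 1 gives $R_N\ge2\epsilon$. If $N/(4\iota^2)>\mathsf N(\epsilon/(10H))$, where $\iota=\log(4S^2AHN^2)$, Theorem 3 gives $R_N\le\epsilon$. An $N$ of the stated size satisfies this last inequality. ∎

*Proof of Theorem 5.* Apply (2) and (4) to $Q$ and its nearest point in $\mathcal U(P')$. This gives
$$
\theta(\delta)\le\sqrt H\,d(\delta)+H\,d(\delta)^2. \tag{10}
$$
Since $R_N\le H$, Theorem 3 yields $R_N\le20H^{3/2}d(2\iota/\sqrt N)$. So statement 2 implies statement 1.

Conversely, let $h(P,P')\le\delta$, and let $Q\in\mathcal U(P)$ be at Hellinger distance $d_0$ from $\mathcal U(P')$. We may assume $\delta\le1/400$ and $d_0\ge\delta$. For any $Q'\in\mathcal U(P')$, the choice $x=(Q'-Q)/(Q'+Q)$, with $0/0=0$, gives
$$
(Q'-Q)x-\tfrac12Qx^2\ge\tfrac12\sum\frac{(Q'-Q)^2}{Q'+Q}\ge\tfrac12d_0^2.
$$
The left side is linear in $Q'$ and concave in $x$. By the minimax theorem, one $x$ with $\|x\|_\infty\le1$ gives the bound $d_0^2/2$ for all $Q'$.

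Thus $\vartheta(P,P')\ge1/2$ at the horizon $H=4/d_0^2\ge2$. Apply Theorem 1 with $t=1/4$, $A=2$, $S=\lceil CH^2\rceil$ and $N=\lfloor(400\delta)^{-2}\rfloor$. Statement 1 then gives
$$
c\le K\sqrt{H/N}\log^K(SAHN).
$$
Here $\sqrt{H/N}\le C\delta/d_0$, and $SAHN$ is polynomial in $1/\delta$. This proves statement 2. ∎

### A.4 Proofs for Section 5

We repeatedly use the following consequence of Theorem 3. If $\theta(\delta)$ is at most a constant or logarithmic multiple of $\sqrt{H\Lambda}\,\delta+H\Lambda\delta^2$ for some $\Lambda\ge1$, then $N^*(\epsilon)=\tilde O(\Lambda H^3/\epsilon^2)$. Whenever we apply Theorem 2, we take $\delta=1/(4\sqrt N)$.

*Proof of Theorem 6.* Given $Q=uP/Pu$, keep the same tilt and set $Q'=uP'/P'u$. Then $\sqrt Q$ and $\sqrt{Q'}$ are the projections of $\sqrt{uP}$ and $\sqrt{uP'}$ onto the Euclidean unit ball. Projection is 1-Lipschitz, so $h(Q,Q')\le\sqrt\Gamma\,h(P,P')$. The upper bound follows from (10).

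The envelope is $G(p)=\Gamma p/\{1+(\Gamma-1)p\}$. Take
$$
p'=1/(\Gamma H),\qquad p=p'+\min\{p',\delta\sqrt{p'(1-p')}\}.
$$
Then $h(p,p')\le\delta$, $G(p')\le1/H$, and $G'\ge\Gamma/4$ on $[0,2p']$. So $HD\ge\frac14\min\{1,\delta\sqrt{\Gamma H/2}\}$, and Theorem 2 gives the lower bound. ∎

For divergence balls, keeping the same tilt can violate the constraint. The next lemma transfers the deviation $Q-P$ instead.

**Lemma 4.** *For a divergence adversary, let $Q=\xi P\in\mathcal U(P)$, $h(P,P')\le\delta$ and $M\in(1,\infty]$. Put*
$$
a=P[(\xi-1)^2\mathbf 1\{\xi\le M\}],\qquad b=P[(\xi-1)\mathbf 1\{\xi>M\}].
$$
*Then, for $\|x\|_\infty\le1$,*
$$
\frac{\rho_{P'}(x)-Qx}{H^{-1}+Qx^2}\le\sqrt{2H}\,\delta+H(\delta^2+6\delta\sqrt a+2b).
$$

*Proof.* Set $\xi=1$ off the support of $P$. Define
$$
\nu=(\xi-1)\min\{P,P'\},\qquad e_0=\|\nu-(Q-P)\|_1=\sum|\xi-1|(P-P')_+ .
$$
The total mass of $\nu$ is at most $e_0$ in absolute value. Scale down the heavier of its positive and negative parts to obtain $\nu'$ of total mass zero. Then $\|\nu'-(Q-P)\|_1\le2e_0$.

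The measure $Q'=P'+\nu'$ has density $1+\kappa(\xi-1)$ with respect to $P'$, for a function $0\le\kappa\le\min\{1,P/P'\}$. It is therefore a probability law. By convexity and $f\ge0$,
$$
P'f(1+\kappa(\xi-1))\le P'[\kappa f(\xi)]\le Pf(\xi)\le\sigma .
$$
So $Q'\in\mathcal U(P')$. By (2),
$$
Q'x-Qx\le2\delta\sqrt{Px^2}+\delta^2+2e_0.
$$
Since $(P-P')_+\le\min\{P,\ 2\sqrt P\,|\sqrt P-\sqrt{P'}|\}$, Cauchy–Schwarz gives $e_0\le2\delta\sqrt a+b$. Since $1\le2\xi+(\xi-1)^2\mathbf 1\{\xi\le M\}$, we have $Px^2\le2Qx^2+a$. Now use (4). ∎

*Proof of Theorem 7.*

**Part 1: $k\ge2$ and CVaR.** For $f_k$, the constraint is $P\xi^k\le(1+\chi)^{k-1}$. Jensen's inequality gives
$$
P\xi^2=Q\xi\le(Q\xi^{k-1})^{1/(k-1)}\le1+\chi .
$$
For CVaR, $P\xi^2\le1/\tau=1+\chi$ directly. Lemma 4 with $M=\infty$ gives
$$
\theta(\delta)\le\sqrt{2H}\,\delta+H\delta^2+6H\sqrt\chi\,\delta,
$$
which proves the upper bound.

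Let $p=1/(1+\chi)$. The point mass at 1 belongs to $\mathcal U(\mathrm{Ber}(p))$, so $G(p)=1$. For $p'\le p$,
$$
p'/p\le G(p')\le\sqrt{p'/p}.
$$
The left inequality follows from (U2), using the kernel that fixes 0 and keeps 1 with probability $p'/p$. The right one follows from $P\xi^2\le1/p$.

Take $p'=p(1-v)$ with $v=\min\{1/H,\delta\sqrt\chi\}$. Then $h(p,p')\le\delta$ by (3), $G(p')\ge1-1/H$, and $D\ge v/2$. The two claims of Theorem 2 give the terms $\chi H^4/\epsilon^2$ and $H^3/\epsilon^2$.

**Part 2: The upper bound for $1\le k<2$.** Write $f=f_k$. Since $f''(u)=u^{k-2}$ is decreasing, Taylor's formula shows that $f(u)/(u-1)^2$ is nonincreasing. Its value at zero is $1/k\le1$. Also $f(u)\ge(u-1)^2/(2u)$ for $u\ge1$.

Define $M_\delta>1$ by $f(M_\delta)=\sigma/\delta^2$, and use $M=M_\delta$ in Lemma 4. The monotonicity just noted, and the convexity of $f$, give
$$
a\le\frac{\sigma(M-1)^2}{f(M)}=\delta^2(M-1)^2,\qquad b\le\frac{\sigma(M-1)}{f(M)}=\delta^2(M-1).
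$$
Therefore
$$
\theta(\delta)\le\sqrt{2H}\,\delta+8H\delta^2M_\delta. \tag{11}
$$

**Part 3: The lower bound for $1\le k<2$.** Put $p=\delta^2/2$ and $u=\min\{M_\delta,1/(4p)\}\ge1$. The divergence of $\mathrm{Ber}(pu)$ from $\mathrm{Ber}(p)$ is at most
$$
pf(u)+\frac{p^2(u-1)^2}{1-p}\le pf(u)\Big(1+\frac{2pu}{1-p}\Big)\le2pf(M_\delta)=\sigma.
$$
So $G(p)\ge pu$. Theorem 2 with $p'=0$, together with its second claim, gives
$$
R_N\ge cH\min\{1,\ \sqrt H\delta+H\delta^2M_\delta\}. \tag{12}
$$

**Final part.** Let $\Psi$ be the inverse of the increasing function $f(u)/u$ on $[1,\infty)$. For $v>0$,
$$
\delta^2M_\delta\le v\quad\Longleftrightarrow\quad\delta^{-2}\ge v^{-1}\Psi(\sigma/v).
$$
For $1<k<2$, the quantity $\Psi(y)$ is within constants depending on $k$ of $1+y^{1/(k-1)}$. For $k=1$, we have $e^y\le\Psi(y)\le e^{y+1}$. Take $v$ to be a constant multiple of $\epsilon/H^2$ in (11) and (12). Since $H^2/\epsilon\le H^3/\epsilon^2$, this proves statements 2 and 3. ∎

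*Proof of Theorem 8.*

**Part 1: Reduction to Bernoulli pairs.** The left inequality is (1). For the right one, fix $P,P',Q,x$ as in Definition 5. List the points in increasing order of $x$, with cumulative $P'$-probabilities $F_j$, and give the $j$th point mass $G(F_j)-G(F_{j-1})$. By concavity, the resulting law $Q'$ lies in $\mathcal U(P')$.

Let $p_u,p'_u,q_u$ be the probabilities of $\{x\le u\}$ under $P,P',Q$. Then
$$
Q'x-Qx=\int_{-1}^1\{q_u-G(p'_u)\}\,du.
$$
When the integrand is positive, $G(p'_u)<q_u\le G(p_u)$. By continuity, $q_u=G(\tilde p)$ for some $\tilde p\in(p'_u,p_u]$, and $h(\tilde p,p'_u)\le\delta$. So the integrand is always at most $H^{-1}\theta_2(\delta)\sqrt{1+Hq_u(1-q_u)}$.

We have $\int_{-1}^1|u|\,q_u(1-q_u)\,du\le Qx^2/2$. Cauchy–Schwarz with the weight $|u|+1/H$ therefore gives
$$
\int_{-1}^1\sqrt{1+Hq_u(1-q_u)}\,du\le\sqrt{2\log(1+H)}\sqrt{\tfrac52+\tfrac H2Qx^2}\le\sqrt{5\log(1+H)}\,(1+HQx^2).
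$$
This proves the right inequality.

**Part 2: Bounded ratios.** This set is the distortion adversary with $G(p)=\min\{\Gamma p,\ 1-(1-p)/\Gamma\}$. Put
$$
\kappa(p)^2=H^{-1}+G(p)(1-G(p)),\qquad\Lambda=2\Gamma\min\{\Gamma,H\}.
$$
The ratio $G'(p)^2p(1-p)/\kappa(p)^2$ is at most $\Gamma\min\{H,\Gamma+1\}$ for $p<1/(\Gamma+1)$, and at most $1/\Gamma$ for larger $p$. So it is at most $\Lambda$.

In the variable $\alpha=\alpha(p)$, this gives $|dG/d\alpha|\le2\sqrt\Lambda\,\kappa$ and $|d\kappa/d\alpha|\le\sqrt\Lambda$. If $h(p,p')\le\delta$, the two angles differ by at most $2\delta$. Hence
$$
G(p)-G(p')\le4\sqrt\Lambda\,\delta\{\kappa(p)+2\sqrt\Lambda\,\delta\}.
$$
Since $\kappa\ge H^{-1/2}$, we get $\theta_2(\delta)\le4\sqrt{H\Lambda}\,\delta+8H\Lambda\delta^2$. This proves the upper bound.

For the lower bound, take $p=1/(\Gamma+1)$ and $p'=\{p-\delta\sqrt{p(1-p)}\}_+$. Then $G(p)-G(p')\ge\frac12\min\{1,\delta\sqrt\Gamma\}$ and $G(p)(1-G(p))\le1/\Gamma$. Thus $\theta_2(\delta)\ge c\min\{1,\sqrt{H\Lambda}\,\delta\}$, and Theorem 4 applies. ∎

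### A.5 Proofs for Section 6

*Proof of Theorem 9.* All constants may depend on $\sigma$.

**Part 1: The modulus under a floor.** Let $P,P'$ have the same support, with $P'\ge p_0/8$ there and $h(P,P')\le\delta$. We claim that
$$
\min\{1,\vartheta(P,P')\}\le C\delta\sqrt{H^2+H/p_0}. \tag{13}
$$
Suppose $\vartheta(P,P')>t$ with $0<t\le1$. Take $y$ from Lemma 2. Every minimizer $Q'$ for $\rho_{P'}(y)$ satisfies
$$
\rho_{P'}(y)-\rho_P(y)\ge\tfrac t3(H^{-1}+Q'y^2). \tag{14}
$$
Let $E$ be the set where $y$ is smallest on the common support. If $P'(E)\ge e^{-\sigma}$, then $\rho_{P'}(y)$ equals that smallest value, which contradicts (14).

So $P'(E)<e^{-\sigma}$. By continuity, there is $\lambda>0$ for which $Q'=\xi P'$, with $\xi\propto e^{-y/\lambda}$, has divergence exactly $\sigma$. The Gibbs variational inequality gives
$$
\rho_{P'}(y)=Q'y=-\lambda\log P'e^{-y/\lambda}-\lambda\sigma,\qquad
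\rho_P(y)\ge-\lambda\log Pe^{-y/\lambda}-\lambda\sigma .
$$
By Jensen's inequality, $\lambda\sigma\le P'y-Q'y\le2$. On the support, $\xi\le8/p_0$ and $\log\xi=\sigma-(y-Q'y)/\lambda$. Chebyshev's inequality then gives
$$
P'\xi^2=Q'\xi\le e^{\sigma+1}+\frac{8\,Q'y^2}{p_0\lambda^2}.
$$
Using (2),
$$
\rho_{P'}(y)-\rho_P(y)\le\lambda\log P\xi\le\lambda(P-P')\xi\le C\Big(\delta+\delta\sqrt{Q'y^2/p_0}+\delta^2/p_0\Big).
$$
Combining this with (14) and (4) gives $t\le C(H\delta+\delta\sqrt{H/p_0}+H\delta^2/p_0)$. Since $t\le1$, this implies (13).

**Part 2: The upper bound.** Let $\iota=\log(4S^2AHN^2)$ and $N\ge C\iota^2/p_0$. By Chernoff's bound, $\hat P_{sa}\ge P_{sa}/2$ for all pairs, except with probability $1/N$.

The proof of Theorem 3 uses the modulus only for pairs $(P_1,P_1^+)$ with $P_1\in\{P_{sa},\hat P_{sa}\}$. Each $P_1^+$ is carried by the support of $P_{sa}$. On that support,
$$
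\sqrt{P_1^+}\ge\sqrt{P_1}-2\iota/\sqrt N\ge\sqrt{p_0/8}.
$$
So (13) applies, and (9) holds with $\bar\theta=C\iota\sqrt{(H^2+H/p_0)/N}$ whenever this is at most $1/4$. This proves the upper bound.

**Part 3: The lower bound.** For $0<p<e^{-\sigma}$, the envelope $q=G(p)>p$ solves $\mathrm{kl}(q,p)=\sigma$. It increases continuously from 0 to 1, and
$$
G'(p)=\frac{q-p}{p(1-p)}\Big/\log\frac{q(1-p)}{p(1-q)},\qquad
\sigma\le q\log\frac1p\le\sigma+\log2. \tag{15}
$$

First consider $p\in[p_0,2p_0]$. For small $p_0$, (15) gives $G'(p)\ge c/\{p_0\log^2(1/p_0)\}$. Take
$$
\delta=1/(400\sqrt N),\qquad p'=p_0,\qquad p=p_0+\min\{p_0,\delta\sqrt{p_0/2}\}.
$$
Then $h(p,p')\le\delta$, and (1) gives
$$
\vartheta(\mathrm{Ber}(p),\mathrm{Ber}(p'))\ge\frac{c\sqrt H\min\{1,\delta/\sqrt{p_0}\}}{\log^2(1/p_0)}.
$$
The MDPs built from this pair in the proof of Theorem 1 respect the floor. Apply that proof with $t=2\cdot10^4\epsilon/H$. The restriction on $\epsilon$ then gives
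$$
N^*_{p_0}(\epsilon)\ge\frac{cH^3}{p_0\epsilon^2\log^4(1/p_0)}.
$$

Next consider the range $1-1/H\le G(p)\le1-1/(2H)$. By (15), $c\le p\le e^{-\sigma}$ there. Since $\mathrm{kl}(q,p)\le(q-p)^2/\{p(1-p)\}$, we also have $q-p\ge c$. Hence $G'(p)\ge c/\log(2H)$ in this range.

Take $\delta=1/(4\sqrt N)$ and $p'=G^{-1}(1-1/H)$. Let $p$ be the smaller of $p'+\delta\sqrt{p'(1-p')}$ and $G^{-1}(1-1/(2H))$. Then
$$
HD\ge c\min\{1,H\delta/\log(2H)\}.
$$
The two-state MDPs in Theorem 2 respect the floor because $p_0\le c$. They give $N^*_{p_0}(\epsilon)\ge cH^4/\{\epsilon^2\log^2(2H)\}$. The two lower bounds together complete the proof. ∎
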